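\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
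\DeclareMathOperator{\supp}{supp}

\title[Dispersive models and DNN: sharp exponents]{Sharp size and depth exponents for deep neural networks applied to dispersive models: Waves, Schr\"odinger and KdV in $H^s$, $s>d/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the size and depth exponents of ReLU networks that approximate, uniformly on a bounded space-time box, solutions of semilinear wave and Schr\"odinger equations on $\R^d$ and of generalized KdV equations on $\R$. The nonlinearity is smooth and vanishes at zero (to second order for Schr\"odinger; for KdV it is a power). The solutions are bounded in $H^s$, $s>d/2$, and need not be small. Let $m=1,2,3$ for the three models, and let $\kappa=2(d+m-1)/(2s+m-1)$. For $\eta,\gamma>0$, accuracy $\eps$ is attained for all such solutions with $O(\eps^{-\eta})$ unrestricted real weights and $O(\eps^{-\gamma})$ layers if $\eta+\min\{\eta,\gamma\}>\kappa$. It is not attained if $\eta+\min\{\eta,\gamma\}<\kappa$. The constants depend on $d$. The upper bound comes from an interior regularity theorem: the local space-time Fourier coefficients of a nonlinear solution belong to $\ell^q$ whenever $1/q<1/2+1/\kappa$, as do those of a free solution.
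\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Approximation of dispersive PDEs via DNN}

Any continuous function on a compact set can be approximated by a deep neural network (DNN). For the solutions of a PDE, the question is therefore one of cost: how many weights and layers does accuracy $\eps$ require, and how much is saved because the target solves an equation? For parabolic problems there is by now a large theory; see \cite{HJKN} for bounds polynomial in the dimension and \cite{Sch} for recent upper and lower bounds for solution operators.

\medskip

Less is known for dispersive equations. Error estimates for physics informed networks appear in \cite{BKMM,LBK,ACFMV}, and the rate $n^{-1/2}$ for random networks with $n$ neurons is proved for sufficiently regular space-time functions in \cite{MG}. Our starting point is the work of Mu\~noz and Valenzuela \cite{MV}. Using the branching representation of Henry-Labord\`ere and Touzi \cite{HLT}, they approximate solutions of $\partial_t^2u-\Delta u=c(t,x)u^p$ at a fixed time, inside the light cone, with $O(\eps^{-\eta})$ weights and $O(\eps^{-\gamma})$ layers. They assume $d\le3$ and either small data or short time, and in the nonlinear case their exponent is $\eta\ge9$. They leave open the Schr\"odinger and KdV models, more general nonlinearities, and dimensions $d\geq4$. The more recent branching representation \cite{CP} also concerns $d\le3$.

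\medskip

One may instead forget the equation and use smoothness alone. By the results of Yarotsky \cite{Yar}, Lu, Shen, Yang and Zhang \cite{LSYZ} and Siegel \cite{Sie}, an $H^s$ function of $D$ variables, $s>D/2$, is uniformly approximated on a cube with $O(\eps^{-D/(2s)})$ weights, and this is optimal. For a wave regarded as a function of $(t,x)$, this gives the exponent $(d+1)/(2s)$ when $s>(d+1)/2$. But solutions form a thin subset of the space-time Sobolev ball, so that lower bound does not apply to them.

\medskip

In this paper we find the true exponents. We consider solutions bounded in $H^s(\R^d)$, $s>d/2$, on a given time interval, with the smooth nonlinearities of Assumptions \ref{ass}, and we measure the error on a bounded space-time box. Theorem \ref{MT} says that positive exponents $(\eta,\gamma)$ are attainable if $\eta+\min\{\eta,\gamma\}>\kappa$, and are not if $\eta+\min\{\eta,\gamma\}<\kappa$, where
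\[
\kappa=\frac ds\quad\hbox{(waves)},\qquad \kappa=\frac{2d+2}{2s+1}\quad\hbox{(Schr\"odinger)},\qquad \kappa=\frac3{s+1}\quad\hbox{(KdV)}.
\]
Thus the whole evolution of a large nonlinear wave has the same exponent as its initial datum. For Schr\"odinger and KdV, the evolution is strictly more expensive than one time slice. To our knowledge, matching bounds were not known for any of the three nonlinear models.

\medskip

The main step is a regularity result, Theorem \ref{thm:sparse}: a sufficiently regular solution is locally a sparse sum of plane waves. For linear equations, the saving of one dimension by the use of special solutions is the principle of Trefftz methods \cite{MP}. A nonlinearity spreads the spectrum away from the characteristic surface, and we show that the spectrum nevertheless stays as sparse as before. The proof combines H\"ormander's method for interior regularity \cite[Chapter 11]{Hor} with the fact that $\ell^q$, $q\le1$, is a convolution algebra. The use of algebras adapted to a characteristic surface goes back to Rauch \cite{Rau}, and weights measuring the distance to that surface are familiar from Bourgain \cite{Bou}. Regularity in quasi-Banach spaces as a route to nonlinear approximation was developed for elliptic problems by Dahlke and DeVore \cite{DD}.

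\subsection{Setting}

We study the following equations for $u=u(t,x)$, $x\in\R^d$. The number $m$ is the order of the dispersion relation.
\begin{align}
\partial_t^2u-\Delta u&=F(t,x,u), && u\in\R,\quad d\ge1,\quad m=1,\tag{W}\label{W}\\
i\partial_tu+\Delta u&=F(t,x,u), && u\in\CC,\quad d\ge1,\quad m=2,\tag{S}\label{S}\\
\partial_tu+\partial_x^3u&=\mu\,\partial_x(u^p), && u\in\R,\quad d=1,\quad m=3.\tag{K}\label{K}
\end{align}
Smoothness in a complex variable is always understood in the real sense.

\begin{assumptions}\label{ass}
One of the three models is fixed, $s>d/2$, and the following hold.
\begin{enumerate}
\item[(a)] In \eqref{W} and \eqref{S}, $F$ is smooth, $F(t,x,0)=0$, and each derivative of $F$ is bounded as long as $u$ stays in a bounded set.
\item[(b)] In \eqref{S}, also $D_uF(t,x,0)=0$.
\item[(c)] In \eqref{K}, $p\ge2$ is an integer and $\mu=\pm1$.
\end{enumerate}
\end{assumptions}

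Examples are the Klein--Gordon and sine-Gordon equations, the cubic and quintic Schr\"odinger equations of either sign, KdV and mKdV. We write $\|u(t)\|_s:=\|u(t)\|_{H^s}$, and for \eqref{W} we add $\|\partial_tu(t)\|_{H^{s-1}}$ to this norm. We use the following known facts.

\begin{prop}[Local theory and local smoothing]\label{prop:lwp}
Under Assumptions \ref{ass}, for each $R>0$ there are $T_0,C>0$ with the following property. Data of norm at most $R$, given at any time $t_0$, generate a solution on $I=[t_0-T_0,t_0+T_0]$, continuous for $\|\cdot\|_s$, such that
\begin{equation}\label{eq:lwp}
\sup_{t\in I}\|u(t)\|_s\le C\|u(t_0)\|_s,\qquad
\|\chi u\|_{L^2(I;H^{s+(m-1)/2})}\le C(\chi,R)\quad\hbox{for all }\chi\in C_c^\infty(\R^d).
\end{equation}
For \eqref{K}, Schwartz data give solutions in $C(I;H^k)$ for every $k$.
\end{prop}

For \eqref{W} and \eqref{S}, existence, uniqueness and the first bound follow by contraction in $C(I;H^s)$, using the Moser estimates \cite[Chapter 13]{Tay}. For \eqref{W} the second bound is contained in the first. For \eqref{S} it follows from the gain of half a derivative for $e^{it\Delta}$ \cite{CS} and Minkowski's inequality, because $F(\cdot,u)\in L^1(I;H^s)$. For \eqref{K} the result is due to Kenig, Ponce and Vega. When $p\ge3$, their iteration norm contains $\|\partial_x|\partial_x|^su\|_{L^\infty_xL^2_t}$ \cite{KPV93}. When $p=2$, the solution lies in Bourgain's space $X_{s,b}$ with $b>1/2$ \cite{KPV96}, which controls that quantity.

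\medskip

A \emph{solution} of \eqref{W}, \eqref{S} or \eqref{K} will mean one obtained by iterating this local flow. For $R,T,L>0$ we put
\begin{equation}\label{eq:U}
\cU:=\Big\{\hbox{solutions $u$ on $[0,T]$ with }\sup_{0\le t\le T}\|u(t)\|_s\le R\Big\},\qquad Q:=[0,T]\times[-L,L]^d.
\end{equation}
Throughout, $D:=d+1$, $z=(t,x)\in\R^D$, $\zeta=(\tau,\xi)$ is the dual variable, and $\jb\xi=(1+|\xi|^2)^{1/2}$.

\section{Representation of solutions}\label{sec:2}

\subsection{Local dispersive models}

The upper bound uses the equation only near the set where the error is measured. We therefore prove it for a larger class of equations, without initial or boundary conditions.

\begin{definition}\label{def:model}
Let $\Omega\subset\R^D$ be open and bounded. A \emph{local model} for $u:\Omega\to\CC^J$ is a system of one of the forms
\begin{align}
\partial_tu-i\omega(-i\nabla_x)u&=\sum_{|\alpha|\le m-1}\partial_x^\alpha\big[F_\alpha(z,u)\big],\label{G1}\\
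\partial_t^2u-\Delta u&=\sum_{|\alpha|\le1}\partial_z^\alpha\big[F_\alpha(z,u)\big],\label{G2}
\end{align}
with $F_\alpha\in C^\infty(\Omega\times\CC^J;\CC^J)$. In \eqref{G1}, $m\ge1$ is an integer and $\omega$ is a real polynomial of degree at most $m$. In \eqref{G2} we set $m=1$. In both cases
\[
\nu:=d+m-1.
\]
A family $\cV$ of distributional solutions is \emph{$\sigma$-bounded} if $\{\chi u:u\in\cV\}$ is bounded in $L^\infty\cap L^2_tH_x^\sigma$ for every $\chi\in C_c^\infty(\Omega)$.
\end{definition}

Equations \eqref{W}, \eqref{S} and \eqref{K} are local models. So are the derivative Schr\"odinger and Zakharov--Kuznetsov equations. If $\partial_t^2u-\Delta u=F(z,u,\nabla_zu)$, as for wave maps, then $(u,\nabla_zu)$ solves a system of the form \eqref{G2}.

\medskip

Definition \ref{def:model} is invariant under translations and dilations of $z$. In this section and the next we may therefore assume $\Omega\subset(-\pi,\pi)^D$. A function $v$ with compact support in $\Omega$ is then regarded as a function on $\TT^D=(\R/2\pi\Z)^D$, and $\widehat v(\zeta)$, $\zeta\in\Z^D$, are its Fourier coefficients. We fix a $\sigma$-bounded family $\cV$ with
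\[
\sigma>\nu/2.
\]
Constants may depend on $\cV$, on the cutoffs and on the exponents, but not on $u\in\cV$.

\subsection{Concentration near the characteristic surface}

Define
\[
\rho(\zeta):=1+\frac{|\tau-\omega(\xi)|}{\jb\xi^{m-1}}\quad\hbox{for \eqref{G1}},\qquad
\rho(\zeta):=1+\big||\tau|-|\xi|\big|\quad\hbox{for \eqref{G2}}.
\]

\begin{lemma}\label{lem:basic}
Let $\chi\in C_c^\infty(\Omega)$. There are finitely many smooth functions $G_j(z,u)$, vanishing for $z\notin\supp\chi$, such that every $u\in\cV$ satisfies
\begin{equation}\label{eq:basic}
\rho(\zeta)\,|\widehat{\chi u}(\zeta)|\le Cg(\zeta),\qquad g(\zeta):=\sum_j\big|\widehat{G_j(\cdot,u)}(\zeta)\big|.
\end{equation}
Moreover, $\|\jb\xi^\sigma g\|_{\ell^2}\le C$.
\end{lemma}

\begin{proof}
Multiply the equation by $\chi$ and move all derivatives to the outside, using
\[
\chi\,\partial^\alpha f=\sum_{\beta\le\alpha}(-1)^{|\beta|}\binom\alpha\beta\partial^{\alpha-\beta}\big(f\,\partial^\beta\chi\big).
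\]
We find that the linear operator applied to $\chi u$ equals a right-hand side of the same form as in \eqref{G1} or \eqref{G2}, with new functions $F_\alpha$ that vanish for $z\notin\supp\chi$. Let the $G_j$ be these functions together with $\chi(z)u$. Taking Fourier coefficients gives, respectively,
\[
|\tau-\omega(\xi)|\,|\widehat{\chi u}|\le C\jb\xi^{m-1}g,\qquad
\big|\tau^2-|\xi|^2\big|\,|\widehat{\chi u}|\le C\jb\zeta g.
\]
Since $|\widehat{\chi u}|\le g$, and $|\tau|+|\xi|\ge\jb\zeta/2$ on $\Z^D\setminus\{0\}$, this proves \eqref{eq:basic}.

Take $\widetilde\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\supp\chi$, and let $v=\widetilde\chi u$. Then $G_j(\cdot,u)=G_j(\cdot,v)$. The Moser estimate gives
\[
\|G_j(t,\cdot,v(t))\|_{H^\sigma}\le C(\|v\|_\infty)\big(1+\|v(t)\|_{H^\sigma}\big).
\]
Squaring and integrating in $t$ proves the last claim.
\end{proof}

For $\lambda,h\in\{1,2,4,\dots\}$ let
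\[
E_{\lambda,h}:=\{\zeta\in\Z^D:\ \lambda\le\jb\xi<2\lambda,\ h\le\rho(\zeta)<2h\}.
\]
These sets partition $\Z^D$. In $E_{\lambda,h}$ there are $O(\lambda^d)$ values of $\xi$, and for each of them $O(\lambda^{m-1}h)$ values of $\tau$. Hence
\begin{equation}\label{eq:count}
\#E_{\lambda,h}\le C\lambda^\nu h,\qquad\hbox{and}\qquad\jb\zeta\le C\lambda^mh\quad\hbox{on }E_{\lambda,h}.
\end{equation}

\begin{lemma}\label{lem:blocks}
For $\chi\in C_c^\infty(\Omega)$ and $0<q\le1$,
\begin{equation}\label{eq:block}
\|\widehat{\chi u}\|_{\ell^q(E_{\lambda,h})}\le C(\lambda^\nu h)^{\frac1q-\frac12}\lambda^{-\sigma}h^{-1}.
\end{equation}
In addition, there is $\theta>0$, independent of $\chi$, such that
\begin{equation}\label{eq:wiener}
\|\jb\zeta^\theta\,\widehat{\chi u}\|_{\ell^1}\le C.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, the $\ell^2(E_{\lambda,h})$ norm is at most $C\lambda^{-\sigma}h^{-1}$. H\"older's inequality and \eqref{eq:count} give \eqref{eq:block}. With $q=1$, the left side of \eqref{eq:wiener} is at most
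$C\sum_{\lambda,h}\lambda^{m\theta+\nu/2-\sigma}h^{\theta-1/2}$, which is finite for small $\theta$.
\end{proof}

In particular, each $u\in\cV$ has a continuous representative, which we use from now on.

\section{Nonlinear interactions: the sparsity mechanism}\label{sec:3}

When $q\le2/3$, the bounds \eqref{eq:block} cannot be summed over $h$. Large values of $h$ are the frequencies far from the characteristic surface, which interacting waves do produce. We control them by showing that a smooth nonlinearity preserves sparsity, up to an arbitrarily small loss. Recall that
\begin{equation}\label{eq:algebra}
\|a+b\|_{\ell^q}^q\le\|a\|_{\ell^q}^q+\|b\|_{\ell^q}^q,\qquad\|a*b\|_{\ell^q}\le\|a\|_{\ell^q}\|b\|_{\ell^q},\qquad0<q\le1.
\end{equation}

\begin{lemma}[Composition]\label{lem:comp}
Let $0<q\le1$, $r>q$, $\theta>0$, and let $G$ be smooth on $\TT^D\times\CC^J$. If
$\|\widehat v\|_{\ell^q}+\|\jb\zeta^\theta\widehat v\|_{\ell^1}\le M$, then
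\[
\|\widehat{G(\cdot,v)}\|_{\ell^r}\le C(G,M,q,r,\theta).
\]
\end{lemma}

\begin{proof}
Separating real and imaginary parts, we regard $v$ as a map into $\R^{2J}$. Fix an integer $k>D/q$, and then an integer $l$ so large that
\[
q_1:=q\Big(1+\frac k{l\theta}\Big)<r.
\]
For $N\ge1$, let $v_N$ be the part of $v$ with frequencies $|\zeta|\le N$, and let $w=v-v_N$. Then
\[
\|w\|_\infty\le CN^{-\theta},\qquad\|\widehat w\|_{\ell^q}\le C,\qquad\|\partial^\alpha v_N\|_\infty\le CN^{|\alpha|}.
\]
Taylor's formula gives
\[
G(z,v)=\sum_{|\beta|<l}c_\beta(z)w^\beta+e(z),\qquad c_\beta=\frac1{\beta!}(\partial_v^\beta G)(z,v_N),\qquad\|e\|_\infty\le CN^{-l\theta}.
\]
By the chain rule, $\|c_\beta\|_{C^k}\le CN^k$. Thus $|\widehat{c_\beta}(\zeta)|\le CN^k\jb\zeta^{-k}$ and $\|\widehat{c_\beta}\|_{\ell^q}\le CN^k$. By \eqref{eq:algebra}, the Fourier coefficients of the Taylor polynomial have $\ell^q$ quasi-norm at most $CN^k$. The power $k$ does not depend on $l$.

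Given $0<y\le1$, take $N=C_1y^{-1/(l\theta)}$, with $C_1\ge1$ so large that $\|\widehat e\|_{\ell^\infty}\le y/2$. Chebyshev's inequality yields
\[
\#\big\{\zeta:|\widehat{G(\cdot,v)}(\zeta)|>y\big\}\le C(N^k/y)^q\le Cy^{-q_1}.
\]
The coefficients are bounded and $r>q_1$, so summation over dyadic $y$ finishes the proof.
\end{proof}

\begin{theorem}[Sparse interior regularity]\label{thm:sparse}
Let $\cV$ be a $\sigma$-bounded family of solutions of a local model in $\Omega\subset(-\pi,\pi)^D$, with $\sigma>\nu/2$. Then for every $\chi\in C_c^\infty(\Omega)$,
\[
\sup_{u\in\cV}\ \sum_{\zeta\in\Z^D}|\widehat{\chi u}(\zeta)|^q<\infty\qquad\hbox{whenever}\qquad0<\frac1q<\frac12+\frac\sigma\nu.
\]
\end{theorem}

\begin{proof}
Call $q$ \emph{good} if the supremum is finite for all cutoffs $\chi$. By \eqref{eq:wiener}, every $q\ge1$ is good. Fix $q_*<1$ in the stated range, and choose $\delta>0$ with
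\[
(\nu+\delta)\Big(\frac1{q_*}-\frac12\Big)<\sigma.
\]
Let $\Sigma$ be the union of the sets $E_{\lambda,h}$ with $h\le\lambda^\delta$.

\medskip\noindent
{\bf Step 1. Near the surface.} If $h\le\lambda^\delta$, the right side of \eqref{eq:block} with $q=q_*$ is at most $C\lambda^{-c}h^{-1}$ for some $c>0$. Therefore, for every $\chi$,
\begin{equation}\label{eq:near}
\|\widehat{\chi u}\|_{\ell^{q_*}(\Sigma)}\le C.
\end{equation}

\medskip\noindent
{\bf Step 2. Away from the surface.} If $h>\lambda^\delta$, then \eqref{eq:count} gives $\jb\zeta\le Ch^{1+m/\delta}$ on $E_{\lambda,h}$. Put $b=\delta/(m+\delta)$. By \eqref{eq:basic},
\begin{equation}\label{eq:far}
|\widehat{\chi u}(\zeta)|\le C\jb\zeta^{-b}g(\zeta),\qquad\zeta\notin\Sigma.
\end{equation}

\medskip\noindent
{\bf Step 3. Iteration.} Suppose that $q\in(q_*,1]$ is good, and fix $\chi$. As in the proof of Lemma \ref{lem:basic}, $G_j(\cdot,u)=G_j(\cdot,\widetilde\chi u)$. Lemma \ref{lem:comp} and \eqref{eq:wiener}, applied to $\widetilde\chi u$, give $\|g\|_{\ell^r}\le C$ for each $r>q$. Also $\jb\zeta^{-b}\in\ell^a(\Z^D)$ for each $a>D/b$. Define $q'$ by
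\[
\frac1{q'}=\min\Big\{\frac1{q_*},\ \frac1q+\frac b{2D}\Big\}.
\]
H\"older's inequality and \eqref{eq:far} bound $\widehat{\chi u}$ in $\ell^{q'}(\Z^D\setminus\Sigma)$, and \eqref{eq:near} bounds it in $\ell^{q'}(\Sigma)$. So $q'$ is good. Since $b$ is fixed, we pass from $q=1$ to $q_*$ in finitely many steps.
\end{proof}

Monte Carlo sampling turns Theorem \ref{thm:sparse} into uniform approximation. The argument is classical; compare \cite{Bar,DT}.

\begin{cor}[Plane wave representation]\label{cor:plane}
In the setting of Theorem \ref{thm:sparse}, let $K\subset\Omega$ be compact and $0<\beta<\sigma/\nu$. There are $A,C>0$ such that, for all $u\in\cV$ and $n\ge2$, one can find $a_j\in\CC^J$ and $\zeta_j\in\Z^D$ with
\[
\sup_{z\in K}\Big|u(z)-\sum_{j=1}^{2n}a_je^{i\zeta_j\cdot z}\Big|\le Cn^{-\beta},\qquad\sum_j|a_j|\le C,\qquad|\zeta_j|\le n^A.
\]
\end{cor}

\begin{proof}
Let $v=\chi u$ with $\chi=1$ on $K$, and choose $q<1$ with $\beta<1/q-1/2<\sigma/\nu$. Put $A=\beta/\theta$. By \eqref{eq:wiener}, discarding the frequencies $|\zeta|>n^A$ changes $v$ by at most $Cn^{-\beta}$.

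Keep the $n$ largest remaining terms, and let $w$ be the sum of the others. Each coefficient of $w$ is at most $Cn^{-1/q}$, so $S:=\|\widehat w\|_{\ell^1}\le Cn^{1-1/q}$. If $S>0$, draw $n$ independent frequencies with law $|\widehat w|/S$, and set
\[
w_n(z)=\frac Sn\sum_{j=1}^n\frac{\widehat w(\zeta_j)}{|\widehat w(\zeta_j)|}e^{i\zeta_j\cdot z}.
\]
Then $\E w_n=w$. By Hoeffding's inequality and a union bound, some outcome satisfies $|w_n-w|\le CS\sqrt{(\log n)/n}$ on a grid of mesh $n^{-A-1}$. Since $w_n-w$ is $2Sn^A$-Lipschitz, the same bound holds everywhere with another constant. This bound is $O(n^{-\beta})$.
\end{proof}

\section{Main results}\label{sec:main}

As in \cite{MV}, $\cR(\Phi)$ denotes the function realized by a ReLU network $\Phi$, $\cP(\Phi)$ its number of nonzero weights and biases, and $\cH(\Phi)$ its number of hidden layers (see Appendix \ref{sec:A}). A complex output is a pair of real outputs. The first result applies to every local model.

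\begin{theorem}[Interior approximation]\label{thm:local}
Let $\cV$ be a $\sigma$-bounded family of solutions of a local model in $\Omega$, with $\sigma>\nu/2$, and let $K\subset\Omega$ be compact. Let $\eta,\gamma>0$ satisfy $\eta+\min\{\eta,\gamma\}>\nu/\sigma$. Then there is $B>0$ such that, for all $u\in\cV$ and $\eps\in(0,1]$, some DNN $\Phi$ satisfies
\[
\sup_K|u-\cR(\Phi)|\le\eps,\qquad\cP(\Phi)\le B\eps^{-\eta},\qquad\cH(\Phi)\le B\eps^{-\gamma}.
\]
\end{theorem}

For the three Cauchy problems, the exponent is sharp.

\begin{theorem}[Sharp exponents]\label{MT}
Let Assumptions \ref{ass} hold, let $R,T,L>0$, and let $\cU$ and $Q$ be as in \eqref{eq:U}. Put
\[
\kappa:=\frac{2(d+m-1)}{2s+m-1},
\]
and let $\eta,\gamma>0$.
\begin{enumerate}
\item If $\eta+\min\{\eta,\gamma\}>\kappa$, there is $B>0$ such that, for all $u\in\cU$ and $\eps\in(0,1]$, some DNN $\Phi$ with input $(t,x)$ satisfies
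\[
\|u-\cR(\Phi)\|_{L^\infty(Q)}\le\eps,\qquad\cP(\Phi)\le B\eps^{-\eta},\qquad\cH(\Phi)\le B\eps^{-\gamma}.
\]
\item If $\eta+\min\{\eta,\gamma\}<\kappa$, there is no such $B$, even when the error is measured in $L^2(Q)$.
\end{enumerate}
In particular, the infimum of the attainable size exponents $\eta$ is $\kappa/2<1$.
\end{theorem}

The same number governs every way of encoding these solutions.

\begin{cor}[Metric entropy]\label{cor:entropy}
In the setting of Theorem \ref{MT}, let $\mathcal N(\eps)$ be the least number of balls of radius $\eps$, in either $L^2(Q)$ or $L^\infty(Q)$, that cover $\cU$. Then $\log\mathcal N(\eps)=\eps^{-\kappa+o(1)}$ as $\eps\to0$.
\end{cor}

\begin{remark}[On the meaning of $\kappa$]
At spatial frequency $\lambda$, the characteristic surface has area of order $\lambda^{d+m-1}$. This is the number of waves that can be distinguished in $Q$. Such a wave crosses $Q$ in time $\lambda^{1-m}$, so their total size in $L^2(Q)$ is $\lambda^{-s-(m-1)/2}$. The number $\kappa$ is the ratio of the two exponents. When $m\ge2$, waves arriving from far away make $\kappa$ larger than the exponent $d/s$ of a single time slice.
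\end{remark}

\begin{remark}[On the weights]
The quantity $\cP$ does not restrict the size or precision of the weights, and Appendix \ref{sec:A} uses this freedom. By Corollary \ref{cor:entropy}, weights with $O(\log(1/\eps))$ bits force $\eta\ge\kappa$. On the other hand, Corollary \ref{cor:plane} is already a network with one hidden layer, cosine activation, polynomially bounded weights and any size exponent $\eta>\kappa$. Replacing each cosine by the ReLU network of \cite[Section III]{EPGB} keeps these bounds and gives depth $O(\log^2(1/\eps))$.
\end{remark}

\begin{remark}[Comparison with \cite{MV}]
Theorem \ref{MT} allows every dimension, large solutions and any finite time on which the solution stays bounded in $H^s$. One network serves for all times. The data in \cite{MV}, however, need only be continuous and well approximated by networks, so neither result contains the other. Our constant $B$ depends on $d$, and we do not claim that this dependence is polynomial.
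\end{remark}

The remaining proofs are organized as follows. Appendix \ref{sec:A} converts a sum of plane waves into a ReLU network of prescribed depth. Appendix \ref{sec:B} deduces the upper bounds. Appendix \ref{sec:C} constructs exponentially many separated nonlinear solutions and proves the lower bounds.

\medskip

Several questions remain open. We do not decide the case $\eta+\min\{\eta,\gamma\}=\kappa$, or the exponent for the $L^2$ error when $s\le d/2$. Lemma \ref{lem:basic} needs constant coefficients in the principal part, so the sharp exponent for quasilinear waves requires another idea. Finally, our theorems concern the existence of networks and say nothing about training them.

\appendix

\section*{Supplementary Material}

\section{Deep neural networks: Definitions and tools}\label{sec:A}

\subsection{Neural network setting}

A network with $H$ hidden layers is a list $\Phi=(A_1,\dots,A_{H+1})$ of composable affine maps. Its realization $\cR(\Phi)$ is their composition, with $y\mapsto y_+=\max\{y,0\}$ applied to each coordinate between consecutive maps. Thus $\cH(\Phi)=H$, and $\cP(\Phi)$ counts the nonzero entries of all the matrices and bias vectors.

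We use the usual rules for combining networks \cite[Appendix A]{MV}. Sizes add when networks of equal depth are placed in parallel. Under composition, sizes and depths add up to a constant factor. Carrying one number through one layer costs $O(1)$ weights. The minimum, maximum and median of a fixed number of inputs are realized by networks of fixed size.

\subsection{Sums of products}

We combine bit extraction \cite{BMM,Yar} with two older devices. One is Kronecker's substitution, which stores a polynomial as a single integer. The other is Behrend's construction of sets without nontrivial averages \cite{Beh}.

\begin{lemma}\label{lem:tensor}
Fix an integer $k\ge2$ and $\delta>0$. Let $b,M\ge2$ and $1\le N\le n$ be integers, and let
\[
S(v_1,\dots,v_k)=\sum_{j=1}^n\prod_{l=1}^kc_{j,l}(v_l),\qquad c_{j,l}:\{0,\dots,b-1\}\to\{0,\dots,M\}.
\]
There is a DNN $\Psi$ that receives the $kb$ indicators $\mathbf 1_{\{v_l=v\}}$ and returns $S(v_1,\dots,v_k)$ exactly. Its depth does not depend on the $c_{j,l}$, and with $C=C(k,\delta)$,
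\[
\cP(\Psi)\le C\Big(\frac{bn}N+N^{1+\delta}\log(nM)\Big),\qquad\cH(\Psi)\le CN^{1+\delta}\log(nM).
\]
\end{lemma}

\begin{proof}
{\bf Step 1. Exponents.} We construct integers $e_1,\dots,e_N\in[0,E]$, where $1\le E\le CN^{1+\delta}$ is an integer, such that
\begin{equation}\label{eq:behrend}
e_{y_1}+\dots+e_{y_k}=ke_{y_0}\quad\Longrightarrow\quad y_0=y_1=\dots=y_k.
\end{equation}
Let $r=\lceil2/\delta\rceil$ and $h=\lceil N^{1/r}\rceil$. Choose distinct vectors $w_1,\dots,w_N\in\{0,\dots,h-1\}^r$, and put
\[
e_y=\sum_{a=1}^r(w_y)_a(kh)^{a-1}+|w_y|^2(kh)^r\le Ch^{r+2}.
\]
When $k$ of these numbers are added in base $kh$, there are no carries from the first $r$ places. The equality in \eqref{eq:behrend} therefore gives $\sum_lw_{y_l}=kw_{y_0}$ and $\sum_l|w_{y_l}|^2=k|w_{y_0}|^2$. Hence $\sum_l|w_{y_l}-w_{y_0}|^2=0$, which proves \eqref{eq:behrend}.

\medskip\noindent
{\bf Step 2. Packing.} Divide the indices $j$ into $\lceil n/N\rceil$ groups of size $N$, adding zero terms if necessary. Write $j=(g,y)$, where $g$ is the group and $1\le y\le N$. Define the polynomials
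\[
W_0(X)=\sum_yX^{k(E-e_y)},\qquad W_{g,l,v}(X)=\sum_yc_{(g,y),l}(v)X^{e_y},\qquad Y(X)=\sum_gW_0(X)\prod_{l=1}^kW_{g,l,v_l}(X).
\]
By \eqref{eq:behrend}, the coefficient of $X^{kE}$ in $Y$ is $S(v_1,\dots,v_k)$. The degree of $Y$ is at most $2kE$. Its coefficients are nonnegative integers with sum at most $2n(NM)^k$. Choose an integer $P\le C\log(nM)$ with $2^P>2n(NM)^k$, and set $X=2^P$. The coefficients of $Y$ are now the digits of the integer $Y(2^P)$ in base $2^P$.

\medskip\noindent
{\bf Step 3. Computing $Y(2^P)$.} The numbers $W_0(2^P)$ and $W_{g,l,v}(2^P)$ do not depend on the input, so they can be used as weights. For each $g$, put $U_0=W_0(2^P)$ and
\[
U_l=\sum_{v=0}^{b-1}W_{g,l,v}(2^P)\,\big(U_{l-1}-\Lambda(1-\mathbf 1_{\{v_l=v\}})\big)_+,\qquad l=1,\dots,k.
\]
If the constant $\Lambda$ is large enough, only the term $v=v_l$ survives, and $U_l=W_{g,l,v_l}(2^P)U_{l-1}$. Each $U_l$ is nonnegative and can be stored in one neuron. A step thus takes two layers and $O(b)$ weights. Running the groups in parallel and adding their outputs gives $Y(2^P)$ with $O(1)$ layers and $O(bn/N)$ weights.

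\medskip\noindent
{\bf Step 4. Extraction.} If $0\le Z<2^{a+1}$ is an integer, its binary digit in place $a$ is
\[
(Z-2^a+1)_+-(Z-2^a)_+.
\]
Subtracting $2^a$ times this digit, we may continue with place $a-1$. Start from $Z=Y(2^P)$ and $a=(2kE+1)P-1$. In one additional neuron, add up the digits in the places $kEP\le a<(kE+1)P$ with weights $2^{a-kEP}$. The result is $S$. This step uses $O(EP)$ layers and $O(EP)$ weights.
\end{proof}

\subsection{Sums of plane waves}

\begin{prop}\label{prop:net}
Fix $A\ge1$, $0<a\le1/2$ and $\delta>0$. Let $n\ge2$ and
\[
f(z)=\re\sum_{j=1}^na_je^{i\zeta_j\cdot z},\qquad|a_j|\le1,\quad\zeta_j\in\R^D,\quad|\zeta_j|\le n^A.
\]
There is a DNN $\Phi$ such that, with $C=C(A,a,\delta,D)$,
\[
\sup_{[0,1]^D}|f-\cR(\Phi)|\le Cn^{-A},\qquad\cP(\Phi)\le Cn^{1-a+\delta},\qquad\cH(\Phi)\le Cn^{a+\delta}.
\]
\end{prop}

\begin{proof}
{\bf Step 1. Grid points.} Put $b=\lceil n^\delta\rceil$, $k_0=\lceil(2A+1)/\delta\rceil$ and $k=k_0D$. A point $z$ of the grid $b^{-k_0}\{0,\dots,b^{k_0}-1\}^D$ is a linear function of the $k$ base-$b$ digits $v_1,\dots,v_k$ of its coordinates. Consequently,
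\[
a_je^{i\zeta_j\cdot z}=\prod_{l=1}^k\phi_{j,l}(v_l),\qquad|\phi_{j,l}|\le1,
\]
where $a_j$ is absorbed into the first factor. Write each factor as $\phi^0+i\phi^1-\phi^2-i\phi^3$ with $0\le\phi^e\le1$, and expand the product. Then $f(z)$ is a combination, with coefficients in $\{0,\pm1\}$, of $4^k$ sums of $n$ products of nonnegative factors.

Round each of these factors down to a multiple of $1/M$, where $M=\lceil n^{A+1}\rceil$. The total error is at most $4^kkn/M\le Cn^{-A}$. Apply Lemma \ref{lem:tensor} with $N=\lceil n^a\rceil$ to each sum multiplied by $M^k$. We obtain a network that takes the digit indicators of a grid point $z$ and returns $f(z)+O(n^{-A})$. Since $a\le1/2$, its size and depth obey the stated bounds.

\medskip\noindent
{\bf Step 2. Finding the digits.} Let $\vartheta=1/(2D+1)$. Call $y\in[0,b^{k_0}-1]$ \emph{regular} if its fractional part is at most $1-\vartheta$. For regular $y$ and every integer $e$,
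\[
\mathbf 1_{\{y\ge e\}}=\vartheta^{-1}\big((y-e+\vartheta)_+-(y-e)_+\big).
\]
Thus $O(b)$ weights produce the indicators of the leading digit of $\lfloor y\rfloor$. Subtracting the contribution of that digit does not change the fractional part. After $k_0$ repetitions we have all the digit indicators, at a cost of $O(b)$ weights and $O(1)$ layers.

\medskip\noindent
{\bf Step 3. All points.} We use a median, as in \cite{LSYZ,Sie}. For $z\in[0,1]^D$ and $l=0,\dots,2D$, apply Step 2 to the numbers
\[
\min\{b^{k_0}z_j+l\vartheta,\ b^{k_0}-1\},\qquad j=1,\dots,D,
\]
and feed the result to the network of Step 1. For each $j$, at most one value of $l$ gives a number that is not regular. Hence at least $D+1$ of the $2D+1$ copies receive the exact digits of a grid point within $Cb^{-k_0}\le Cn^{-2A-1}$ of $z$. Since $f$ is $n^{A+1}$-Lipschitz, these copies return $f(z)+O(n^{-A})$. The median of all the copies then has the same accuracy.
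\end{proof}

\section{Universal approximation: the upper bounds}\label{sec:B}

\subsection{Computation of DNN parameters}

\begin{proof}[Proof of Theorem \ref{thm:local}]
An affine change of the input changes the size of a network by at most a constant factor, so we may assume $\Omega\subset(-\pi,\pi)^D$. Let $\gamma'=\min\{\eta,\gamma\}$ and $a=\gamma'/(\eta+\gamma')\in(0,1/2]$. Choose $\beta$ with $1/(\eta+\gamma')<\beta<\sigma/\nu$. Then choose $\delta>0$ so small that
\[
1-a+\delta\le\beta\eta,\qquad a+\delta\le\beta\gamma'.
\]
Corollary \ref{cor:plane} approximates $u$ on $K$ by $2n$ plane waves, with error $Cn^{-\beta}$. Rescale to the unit cube, normalize the coefficients, and apply Proposition \ref{prop:net} to each real component, with $A\geq\beta$ sufficiently large. This gives a network with
\[
\sup_K|u-\cR(\Phi)|\le Cn^{-\beta},\qquad\cP(\Phi)\le Cn^{\beta\eta},\qquad\cH(\Phi)\le Cn^{\beta\gamma'}.
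\]
Take the least $n\ge2$ with $Cn^{-\beta}\le\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{MT}, part (1)}

By Proposition \ref{prop:lwp}, every $u\in\cU$ extends to $(-T_0,T+T_0)$ with a uniform $H^s$ bound, and hence with a uniform $L^\infty$ bound. Cover this interval by a fixed number of intervals on which \eqref{eq:lwp} holds. The extended solutions form a $\sigma$-bounded family in $\Omega=(-T_0,T+T_0)\times(-L-1,L+1)^d$, with
\begin{equation}\label{eq:sigma}
\sigma=s+\frac{m-1}2.
\end{equation}
The condition $s>d/2$ is exactly $\sigma>\nu/2$, and $\nu/\sigma=\kappa$. Theorem \ref{thm:local} with $K=Q$ gives the result. \qed

\section{Optimality: the lower bounds}\label{sec:C}

\subsection{A separated family of nonlinear solutions}

\begin{prop}\label{prop:pack}
In the setting of Theorem \ref{MT}, there is $c>0$ such that, for all sufficiently small $\eps>0$, the set $\cU$ contains at least $\exp(c\eps^{-\kappa})$ solutions whose real parts are at mutual distance at least $c\eps$ in $L^2(Q)$.
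\end{prop}

\begin{proof}
Let $\sigma$ be given by \eqref{eq:sigma}, and define $\lambda$ by $\eps=c_0\lambda^{-\sigma}$. The constant $c_0\in(0,1]$ is fixed in Step 4, and $\lambda$ is large. The constants below do not depend on $\lambda$ or $c_0$.

\medskip\noindent
{\bf Step 1. Free waves that cross $Q$.} Write $\xi=(\xi_1,\xi')$ and $y=(\tau,\xi')\in\R^d$, with $\xi'$ absent if $d=1$. Let
\[
\Gamma=\{y:\ \lambda^m\le\pm\tau\le2\lambda^m,\ |\xi'|\le\lambda/2\},
\]
with the minus sign for \eqref{S} and the plus sign otherwise. On this convex set define
\[
\phi(y)=\big(|\tau|^{2/m}-|\xi'|^2\big)^{1/2},\qquad Z(y)=(\tau,\phi(y),\xi').
\]
For each of the three models, $e^{iZ(y)\cdot z}$ solves the free equation and has spatial frequency of length between $\lambda$ and $2\lambda$. Moreover, $|\nabla\phi|\le C$ and $|\partial_\tau\phi|\simeq\lambda^{1-m}$.

Fix a smooth $\varphi\ge0$ with integral $1$, supported in a ball of small radius $r_0<1/2$ about the origin. Let $y_1,\dots,y_n$ be the points of the lattice $K_0\Z^d$ whose unit balls lie in $\Gamma$, where $K_0\ge1$ is a large constant. Both $r_0$ and $K_0$ are fixed in Step 2. Then $n\simeq\lambda^\nu$. Put
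\[
\ell_j(z)=\int e^{iZ(y)\cdot z}\varphi(y-y_j)\,dy.
\]
These are free solutions, Schwartz in $x$, with $|\ell_j|\le1$ and disjoint spatial spectra. The change of variables $\tau\mapsto\xi_1=\phi(y)$ and Plancherel's theorem give
\begin{equation}\label{eq:packet}
\|\ell_j(t)\|_{L^2}^2=(2\pi)^d\int\frac{\varphi(y-y_j)^2}{|\partial_\tau\phi(y)|}\,dy\le C\lambda^{m-1}.
\end{equation}

\medskip\noindent
{\bf Step 2. Almost orthogonality in $Q$.} Write $\ell_j=e^{iZ(y_j)\cdot z}b_j(z)$. Since $Z$ is uniformly Lipschitz, each derivative of $b_j$ is uniformly bounded. For small $r_0$ we also have $|b_j-1|\le1/2$ on $Q$. Fix a nonzero smooth function $0\le\chi\le1$ supported in the interior of $Q$.

Consider the Gram matrix of the $2n$ functions $\ell_j,\overline{\ell_j}$ in $L^2(\chi\,dz)$, indexed by the distinct lattice points $\pm y_j$. Its diagonal entries are at least $\frac14\int\chi$. By integration by parts, the entry with indices $y\ne y'$ is at most $C|y-y'|^{-d-1}$ in modulus, with $C$ independent of $K_0$. The off-diagonal row sums are therefore $O(K_0^{-d-1})$. For large $K_0$ we conclude that
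\begin{equation}\label{eq:gram}
\Big\|\re\sum_j\alpha_j\ell_j\Big\|_{L^2(Q)}^2\ge c\sum_j\alpha_j^2,\qquad\alpha\in\R^n.
\end{equation}

\medskip\noindent
{\bf Step 3. Choice of signs.} For $\alpha\in\{-1,1\}^n$ let
\[
\ell=\ell^\alpha=\eps n^{-1/2}\sum_j\alpha_j\ell_j
\]
in case \eqref{S}, and let $\ell^\alpha$ be the real part of this sum in the other cases. Put $M(t)=\|\ell(t)\|_{L^\infty}$. By \eqref{eq:packet} and the location of the spectrum,
\begin{equation}\label{eq:ell}
\|\ell(t)\|_{L^2}\le C\eps\lambda^{(m-1)/2}=Cc_0\lambda^{-s},\qquad\|\ell(t)\|_s\le Cc_0,\qquad M(t)\le C.
\end{equation}
Let the signs be independent and uniform, and take $r=4\nu$. By Khintchine's inequality and $|\ell_j|\le1$,
\[
\E|\ell(z)|^r\le C\eps^r\,n^{-1}\sum_j|\ell_j(z)|^2.
\]
Integrating in $x$ and using Bernstein's inequality $M(t)^r\le C\lambda^d\|\ell(t)\|_{L^r}^r$, we get $\E M(t)^r\le C\eps^r\lambda^\nu$. Therefore at least half of all sign vectors satisfy
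\begin{equation}\label{eq:flat}
\|M\|_{L^2(0,T)}\le C\eps\lambda^{1/4}.
\end{equation}
A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ vectors. A greedy selection thus gives at least $\frac12e^{n/8}$ vectors that satisfy \eqref{eq:flat} and differ pairwise in at least $n/4$ places. By \eqref{eq:gram}, the corresponding functions $\re\ell^\alpha$ are $c\eps$-separated in $L^2(Q)$.

\medskip\noindent
{\bf Step 4. The nonlinear solutions.} Fix one of the selected vectors. Put $a=\ell$, except for \eqref{K} with $p=2$, where we put
\[
a=\ell+\frac\mu3V^2,\qquad V=\partial_x^{-1}\ell.
\]
In that case Bernstein's inequalities give $\|V\|_{L^\infty}\le CM/\lambda$ and
\begin{equation}\label{eq:corrector}
\|(a-\ell)(t)\|_{L^2}\le C\lambda^{-2}M(t)\|\ell(t)\|_{L^2}.
\end{equation}
In all cases the spectrum of $a$ lies in $|\xi|\le4\lambda$, $\|a(t)\|_{L^\infty}\le CM(t)$, and $\|a(0)\|_s\le Cc_0$.

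Let $u=u^\alpha$ be the nonlinear solution with the same data as $a$ at $t=0$. Apply the first bound in \eqref{eq:lwp} at most $\lceil T/T_0\rceil$ times. For a sufficiently small fixed $c_0$, this shows that $u$ exists on $[0,T]$ and belongs to $\cU$. We claim that
\begin{equation}\label{eq:close}
\|u-\ell\|_{L^2(Q)}\le C\eps\lambda^{-1/4}.
\end{equation}
Put $w=u-a$, and recall that $s>1/2$ and that $u$ and $a$ are uniformly bounded.

\smallskip
\emph{Case \eqref{S}.} Since $F$ vanishes to second order, $|F(z,u)|\le C|w|+C|\ell|^2$. Duhamel's formula, Gronwall's lemma, \eqref{eq:ell} and \eqref{eq:flat} give
\[
\sup_{[0,T]}\|w(t)\|_{L^2}\le C\int_0^TM(t)\|\ell(t)\|_{L^2}\,dt\le C\eps\lambda^{1/4-s}.
\]

\smallskip
\emph{Case \eqref{W}.} Here $F(z,u)=\partial_uF(z,0)\ell+O(|w|+\ell^2)$. Multiplication by $\partial_uF(z,0)$ is bounded on $H^{-1}$, and $\sin(t|\nabla|)/|\nabla|$ maps $H^{-1}$ to $L^2$ uniformly for $|t|\le T$. Since $\|\ell(t)\|_{L^2}\le C\eps$,
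\[
\|w(t)\|_{L^2}\le C\int_0^t\big(\|w\|_{L^2}+\eps\lambda^{-1}+\eps M\big)\,dt'.
\]
By \eqref{eq:flat}, $\int_0^TM\le C\lambda^{1/4-s}$. Gronwall's lemma gives \eqref{eq:close}.

\smallskip
\emph{Case \eqref{K}.} Let $e=(\partial_t+\partial_x^3)a-\mu\partial_x(a^p)$. If $p\ge3$, then $e=-\mu\partial_x(\ell^p)$. If $p=2$, the identity $(\partial_t+\partial_x^3)V^2=3\partial_x(\ell^2)$ gives $e=\mu\partial_x(\ell^2-a^2)$. In both cases, using \eqref{eq:corrector} when $p=2$,
\[
\|e(t)\|_{L^2}\le C\lambda M(t)^2\|\ell(t)\|_{L^2},\qquad\|\partial_xa(t)\|_{L^\infty}\le C\lambda M(t).
\]
Since $\eps\le\lambda^{-s-1}$, it follows from \eqref{eq:ell} and \eqref{eq:flat} that
\[
\int_0^T\|e\|_{L^2}\,dt\le C\eps\lambda^{1/2-2s},\qquad\int_0^T\|\partial_xa\|_{L^\infty}\,dt\le C.
\]
The datum is Schwartz, so $u$ is smooth and we may integrate by parts. For $1\le j\le p$,
\[
\int w\,\partial_x(a^{p-j}w^j)\,dx=\frac1{j+1}\int w^{j+1}\partial_x(a^{p-j})\,dx.
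\]
Expanding $(a+w)^p-a^p$ in the equation for $w$, we obtain
\[
\frac d{dt}\|w\|_{L^2}^2\le C\|\partial_xa\|_{L^\infty}\|w\|_{L^2}^2+2\|e\|_{L^2}\|w\|_{L^2}.
\]
Thus $\|w(t)\|_{L^2}\le C\eps\lambda^{1/2-2s}$. Together with \eqref{eq:corrector} and \eqref{eq:flat}, this proves \eqref{eq:close}.

\medskip\noindent
{\bf Step 5. Conclusion.} For large $\lambda$, \eqref{eq:close} shows that the functions $\re u^\alpha$ keep half of the separation found in Step 3. There are at least $\frac12e^{n/8}$ of them, and $n\simeq\lambda^\nu=(c_0/\eps)^\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{MT}, part (2)}

We use two published results.
\begin{itemize}
\item The real-valued functions realized by a fixed ReLU architecture with at most $W\ge2$ parameters and $H\ge1$ hidden layers form a class of pseudodimension at most $CWH\log W$ \cite{BHLM}.
\item If a class of $[0,1]$-valued functions has pseudodimension $V$, then for any probability measure and $0<y\le1$, a $y$-separated subset in $L^1$ has at most $e(V+1)(2e/y)^V$ elements \cite{Hau}.
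\end{itemize}

Suppose that a constant $B$ as in part (1) exists for the $L^2(Q)$ error. Approximate each solution from Proposition \ref{prop:pack} to accuracy $c\eps/4$, and keep only the output that represents the real part. These networks have at most $W\simeq\eps^{-\eta}$ nonzero parameters and $H\simeq\eps^{-\gamma}$ hidden layers.

Repeatedly delete the hidden neurons that have no nonzero incoming weight or bias; their output is zero. At most $W$ hidden neurons remain. If a layer becomes empty, the realization is constant, and we replace the network by one with a single hidden neuron. We may thus assume that the depth is at most $\min\{W,H\}$. The layer sizes and the positions of the nonzero parameters can then be chosen in at most $\exp(CW\log W)$ ways.

Let $M_0$ bound $|u|$ for all $u\in\cU$, and truncate the outputs to $[-M_0,M_0]$. This increases neither the errors nor the pseudodimension. The truncated functions are $c\eps/2$-separated in $L^2(Q)$. As they are uniformly bounded, they are $c'\eps^2$-separated in $L^1(Q)$. Applying the two results above to each architecture, we obtain
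\[
c\eps^{-\kappa}\le CW\min\{W,H\}\,\log W\,\log(1/\eps)\le C\eps^{-\eta-\min\{\eta,\gamma\}}\log^2(1/\eps).
\]
Letting $\eps\to0$ gives $\eta+\min\{\eta,\gamma\}\ge\kappa$. \qed

\subsection{Proof of Corollary \ref{cor:entropy}}

The lower bound follows from Proposition \ref{prop:pack}. For the upper bound, let $0<\beta<1/\kappa$ and apply Corollary \ref{cor:plane}, after rescaling, to the $\sigma$-bounded family of Appendix \ref{sec:B}. Round the $2n$ coefficients to precision $n^{-\beta-1}$. There are at most $\exp(Cn\log n)$ resulting sums, and every $u\in\cU$ is within $Cn^{-\beta}$ of one of them in $L^\infty(Q)$. Hence $\log\mathcal N(\eps)\le C\eps^{-1/\beta}\log(1/\eps)$ for small $\eps$. Since $\beta<1/\kappa$ is arbitrary, the proof is complete. \qed

\end{document}
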